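\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\newcommand{\refset}{\noindent \hangindent=10pt \hangafter=1}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\qed}{\hfill $\Box$}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\Large Nearly Minimax Bayesian Prediction and}\\
{\Large Latent Information Priors in Dominated Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Summary}
\end{center}

Prediction from observed data is studied under the Kullback-Leibler risk.
The sample spaces are standard Borel, the parameter space is arbitrary, and the only regularity condition is that the distributions of the data are dominated.
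It is proved that the risk function of any predictive distribution can be matched, up to an arbitrarily small constant and at all parameter values simultaneously, by a Bayesian predictive distribution based on a proper prior.
The prior can be required to contain any given prior with weight $w$.
The additional risk is then at most the smaller of $-\log(1-w)$ and $wD/\{2(1-w)\}$, where $D$ is the excess Bayes risk under the given prior, and neither constant can be improved.
The minimax risk equals the supremum of the conditional mutual information.
When it is finite, every latent information prior, and more generally every sequence of priors approaching the supremum, has a vanishing perturbation whose Bayesian predictive distributions converge in total variation to an admissible minimax one, while their maximum risks converge to the minimax risk.

\section{\normalsize Introduction}

A future observable $y$ is to be predicted from data $x$, and their joint distribution depends on an unknown parameter.
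For compact models on finite sample spaces, Komaki (2011, Theorem 2) proved that a minimax predictive density can be obtained as a limit of Bayesian predictive densities whose priors converge to a latent information prior.
He suggested that the result should extend to other models under regularity conditions including compactness.
We prove a stronger statement without finiteness, compactness or continuity assumptions.

Let $\X$ and $\Y$ be standard Borel spaces and let $\Theta$ be any measurable space.
The model is a family $\{P_\theta \mid \theta\in\Theta\}$ of probability measures on $\X\times\Y$ such that $P_\theta(F)$ is measurable in $\theta$ for each measurable set $F$.
A predictive distribution is a Markov kernel $q(\dd y;x)$ from $\X$ to $\Y$.
For a probability measure $P$ on $\X\times\Y$ with marginal $P^X$ and conditional distribution $P(\dd y|x)$, put
\[
K(P,q):=\KL(P\,\|\,P^X\otimes q)=\int \KL\bigl(P(\cdot|x)\,\|\,q(\cdot;x)\bigr)P^X(\dd x),
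\]
where $\KL$ is the Kullback-Leibler divergence.
The risk of $q$ is $R(\theta,q):=K(P_\theta,q)$.

All priors in this paper are probability measures.
For a prior $\pi$, the Bayesian predictive distribution $p_\pi$ is the conditional distribution of $y$ given $x$ under $P_\pi:=\int P_\theta\,\dd\pi(\theta)$.
We write
\[
r(\pi,q):=\int R(\theta,q)\,\dd\pi(\theta),\qquad
I(\pi):=r(\pi,p_\pi),\qquad
D_q(\pi):=K(P_\pi,q).
\]
The quantity $I(\pi)$ is the conditional mutual information between $\theta$ and $y$ given $x$.
Put $C:=\sup_\pi I(\pi)$.
A prior attaining this supremum is called a latent information prior.

Our first result concerns an arbitrary predictive distribution $q$.
Suppose that the marginals $P_\theta^X$ are dominated.
Given a prior $\mu$, a weight $w\in(0,1)$ and $\ep>0$, we find a prior $\pi=w\mu+(1-w)\nu$ such that
\[
R(\theta,p_\pi)\le R(\theta,q)+\Gamma(w,D_q(\mu))+\ep\qquad\mbox{for all }\theta\in\Theta,
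\]
where
\begin{equation}
\Gamma(w,D):=\min\left\{\log\frac1{1-w},\ \frac{wD}{2(1-w)}\right\},\qquad 0\le D\le\infty. \label{Gamma}
\end{equation}
Each of the two terms in \eqref{Gamma} is asymptotically attained.
Taking $w$ small shows that a loss of $\ep$ in risk suffices to replace $q$ by a proper Bayesian predictive distribution, with no passage to a limit.

Our second result concerns minimaxity.
The minimax risk is $C$.
If $C<\infty$ and $I(\mu)\ge C-\Delta$ with $\Delta>0$, then reassigning a fraction $s$ of the mass of $\mu$ gives a prior whose Bayesian predictive distribution has maximum risk at most $C+\Delta/(2s)$.
From this we deduce that every admissible minimax predictive distribution is a limit of nearly minimax Bayesian ones.
Their priors can be made to converge in total variation to any prescribed latent information prior.

The case without data is classical.
The equality of minimax risk and maximal mutual information is due to Gallager (1979) and Davisson and Leon-Garcia (1980) for finite alphabets, and to Haussler (1997) for general spaces.
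Gr\"unwald and Dawid (2004) treat other loss functions.
For sequential prediction on a finite alphabet, Ryabko (2017) showed that a countable mixture matches any predictor in asymptotic average loss.
These results compare mixtures of joint distributions.
They do not carry over to conditional distributions, because mixing two priors mixes their predictive distributions with weights that depend on $x$ and can be arbitrarily small.

In the presence of data, Komaki (2011) proved both the minimax theorem above and a complete class theorem.
Kojima and Komaki (2016) studied $D_q$ and $I$ on compact subsets of parametric models.
Conditional regret-capacity theorems were given by Fogel and Feder (2018) and Bondaschi and Gastpar (2025, 2026).
The last of these allows an arbitrary parameter space, with $\X$ and $\Y$ finite.
Minimax equalities, and complete classes of weak limits of Bayes rules, also belong to general decision theory (Le Cam, 1955); see Brown, George and Xu (2008) for normal prediction.
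However, convergence of Bayes rules gives no control of their maximum risks, which can be infinite along the whole sequence.
The main contributions here are the bounds that hold uniformly in $\theta$, their sharp constants, and the resulting strong form of the theorem on latent information priors.

Several ideas in the proofs are borrowed.
Priors $w\mu+(1-w)\nu$ with a least favorable $\nu$ go back to Hodges and Lehmann (1952).
Optimizing $D_q$ or $I$ over such priors and then perturbing towards a point mass is the method of Komaki (2011).
We replace his compactness argument by the variational principle of Ekeland (1974), in the spirit of the theorem of Bishop and Phelps (1963) on support points of convex sets.

Section 2 contains the uniform approximation theorem and examples showing its sharpness.
Section 3 treats latent information priors and minimaxity.
Section 4 gives two further examples and examines the domination assumption.

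\section{\normalsize Uniform approximation by Bayesian predictive distributions}

The following condition is in force in Sections 2 and 3.

\head{Assumption 1.}
The family $\{P^X_\theta\mid\theta\in\Theta\}$ is dominated by a $\sigma$-finite measure on $\X$.

\vspace{0.4cm}

No condition is placed on the distribution of $y$ given $x$.
A prior is called \emph{discrete} if it is a countable mixture of point masses $\delta_\theta$.
It is called \emph{dominating} if $P_\theta^X\ll P_\pi^X$ for all $\theta$.
For a dominating prior, the risk function of $p_\pi$ does not depend on the version of the conditional distribution.
By the theorem of Halmos and Savage (1949), a dominated family of probability measures has a countable subfamily with the same null sets.
Hence a discrete dominating prior exists.
We fix one and denote it by $\lambda$.

The total variation norm is denoted by $\|\cdot\|$, so that two probability measures are at distance at most $2$.
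We write $q_n\to q$ if
\begin{equation}
\int\|q_n(\cdot;x)-q(\cdot;x)\|\,P^X_\theta(\dd x)\longrightarrow0 \label{conv}
\end{equation}
for every $\theta$.
This is equivalent to convergence of the integrand to $0$ in $P^X_\lambda$-probability.
A subsequence then converges for all $x$ outside one set that is null for every $\theta$.
As usual, $q$ is admissible if $R(\cdot,q')\le R(\cdot,q)$ implies $R(\cdot,q')=R(\cdot,q)$.

We use the following standard facts; see Dupuis and Ellis (1997) for the variational formula and the chain rule.
\begin{itemize}
\item[(F1)] $\KL(P\|Q)=\sup_f\{\int f\,\dd P-\log\int e^f\dd Q\}$, where $f$ ranges over bounded measurable functions.
Thus $\KL$ is jointly convex and lower semicontinuous in total variation, and $K$ is convex in each argument.
On $\X\times\Y$ a fixed countable family of functions suffices, so $R(\theta,q)$ is measurable in $\theta$.
\item[(F2)] If $B\le cP$ for probability measures $B$ and $P$, and $p$ is the conditional distribution of $P$, then the chain rule gives $K(B,p)\le\KL(B\|P)\le\log c$.
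\item[(F3)] If $q'\ge\alpha q$ with $\alpha>0$, then $K(P,q')\le K(P,q)-\log\alpha$.
\end{itemize}
The negative part of $\log(\dd P/\dd Q)$ is always $P$-integrable.
Densities of one kernel with respect to another are taken to be jointly measurable in $(x,y)$, which is possible because $\Y$ is standard Borel.

We need Ekeland's principle in the following form.
Let $\Phi$ be a lower semicontinuous function from a complete metric space $(Z,d)$ to $(-\infty,\infty]$, bounded below and not identically infinite.
Then, for every $\eta>0$, there is $z_0$ with $\Phi(z_0)<\infty$ and
\begin{equation}
\Phi(z)\ge\Phi(z_0)-\eta\,d(z,z_0)\qquad\mbox{for all }z\in Z. \label{ekeland}
\end{equation}
We apply it to the set $\mathcal{D}(\Theta_0)$ of probability vectors in $\ell^1(\Theta_0)$, where $\Theta_0\subset\Theta$.
This set is complete in the $\ell^1$ metric, and its elements are regarded as discrete priors.

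Five lemmas precede Theorem 1.
The first is a well-known identity (Aitchison, 1975; Tops\o e, 1979).
We prove it because infinite values must be allowed.

\head{Lemma 1.}
For every prior $\pi$ and every $q$, we have $r(\pi,q)=I(\pi)+D_q(\pi)$ in $[0,\infty]$.
In particular, $I(\pi)=\min_q r(\pi,q)$, and $I$ is concave.

\head{Proof.}
On $\Theta\times\X\times\Y$, let $J=\pi(\dd\theta)P_\theta(\dd x,\dd y)$ and $Q=\pi(\dd\theta)P^X_\theta(\dd x)q(\dd y;x)$, and define $Q'$ like $Q$ with $p_\pi$ in place of $q$.
By the chain rule, $r(\pi,q)=\KL(J\|Q)$ and $I(\pi)=\KL(J\|Q')$.
The $(x,y)$-marginals of $J$ and $Q$ are $P_\pi$ and $P^X_\pi\otimes q$.
If the first is not absolutely continuous with respect to the second, both sides of the identity are infinite.

Otherwise, let $h(x,y)$ be the density.
Then $\dd Q'=h\,\dd Q$ and $h>0$ $J$-almost surely, so $J\ll Q$ if and only if $J\ll Q'$.
If these fail, both sides are again infinite.
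If they hold, integrate $\log(\dd J/\dd Q)=\log(\dd J/\dd Q')+\log h$ with respect to $J$.
Each term has an integrable negative part, and the identity follows. \qed

\vspace{0.4cm}

The next lemma is the source of the constants in \eqref{Gamma}.

\head{Lemma 2.}
Let $A$ and $B$ be probability measures on $\X\times\Y$, let $0<w<1$, and let $p$ be the conditional distribution of $P=wA+(1-w)B$.
Then, for every $q$,
\[
K(B,p)\le K(B,q)+\Gamma(w,K(A,q)).
\]

\head{Proof.}
By (F2), $K(B,p)\le-\log(1-w)$.
It remains to show that
\[
G:=(1-w)\{K(B,p)-K(B,q)\}-\frac w2K(A,q)\le0
\]
when $K(A,q)$ and $K(B,q)$ are finite.

Let $\E$ denote expectation under $P$.
Put $u=w\,\dd A/\dd P\in[0,1]$ and $v=\E[u|x]$.
Let $\rho(x,\cdot)$ be the density, with respect to $p(\cdot|x)$, of the absolutely continuous part of $q(\cdot;x)$, so that $\E[\rho|x]\le1$.
The conditional distributions of $A$ and $B$ have densities $u/v$ and $(1-u)/(1-v)$ with respect to $p$.
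Hence
\[
wK(A,q)=\E\Bigl[u\log\frac u{v\rho}\Bigr],\qquad
(1-w)K(B,q)=\E\Bigl[(1-u)\log\frac{1-u}{(1-v)\rho}\Bigr],
\]
and $(1-w)K(B,p)$ is the last expression with $\rho=1$.
The function $u\log v$ is integrable because $\E|u\log v|=\E|v\log v|$, and the same holds for $(1-u)\log(1-v)$.
The finiteness of the two displayed quantities therefore shows that $u\log\rho$ and $(1-u)\log\rho$ are integrable.
We obtain
\[
G=\E[(1-u/2)\log\rho]-\tfrac12\E[u\log u]+\tfrac12\E[v\log v].
\]
Put $s=(1-u/2)/(1-v/2)$.
From $\log\rho\le\log s+\rho/s-1$ and $\E[\rho|x]\le1$,
\begin{align*}
\E[(1-u/2)\log\rho]
&\le\E[(1-u/2)\log s]+\E[(1-v/2)\rho]-\E[1-u/2]\\
&\le\E[(1-u/2)\log(1-u/2)]-\E[(1-v/2)\log(1-v/2)].
\end{align*}
Thus $G\le\E[H(u)]-\E[H(v)]$, where $H(z)=(1-z/2)\log(1-z/2)-(z/2)\log z$.
Since
\[
H''(z)=\frac1{4-2z}-\frac1{2z}\le0\qquad(0<z\le1),
\]
Jensen's inequality conditional on $x$ gives $G\le0$. \qed

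\head{Lemma 3.}
If $\|\pi_n-\pi\|\to0$ and $P^X_\theta\ll P^X_\pi$, then $R(\theta,p_\pi)\le\liminf_nR(\theta,p_{\pi_n})$.

\head{Proof.}
We have
\begin{align*}
\int\|p_{\pi_n}(\cdot|x)-p_\pi(\cdot|x)\|\,P^X_\pi(\dd x)
&=\|P^X_\pi\otimes p_{\pi_n}-P_\pi\|\\
&\le\|P^X_\pi-P^X_{\pi_n}\|+\|P_{\pi_n}-P_\pi\|\le2\|\pi_n-\pi\|.
\end{align*}
The integrand is bounded and $P^X_\theta\ll P^X_\pi$.
Hence $P^X_\theta\otimes p_{\pi_n}$ converges to $P^X_\theta\otimes p_\pi$ in total variation, and (F1) applies. \qed

\head{Lemma 4.}
Let $\mu$ be a dominating prior, and let $\Theta_0\subset\Theta$ be a nonempty set on which $R(\cdot,q)$ is finite.
For every $w\in(0,1)$ and $\ep>0$, there is $\nu\in\mathcal D(\Theta_0)$ such that $\pi=w\mu+(1-w)\nu$ satisfies
\[
R(\theta,p_\pi)\le R(\theta,q)+\Gamma(w,D_q(\mu))+\ep\qquad\mbox{for all }\theta\in\Theta_0.
\]

\head{Proof.}
The natural function to minimize is $D_q(w\mu+(1-w)\nu)$, but it may be identically infinite.
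We use a renormalized version.
Put $\bar q=(q+p_\mu)/2$, and let $g(x,y)\in[0,2]$ be the density of $q$ with respect to $\bar q$.
By (F3), $D_{\bar q}(\mu)\le\log2$ and $R(\theta,\bar q)\le R(\theta,q)+\log2$.
For $\theta\in\Theta_0$,
\[
-\int\log g\,\dd P_\theta=R(\theta,q)-R(\theta,\bar q)\in[-\log2,\infty).
\]
For $\nu\in\mathcal D(\Theta_0)$, define
\[
\Phi(\nu):=D_{\bar q}(w\mu+(1-w)\nu)-(1-w)\int\log g\,\dd P_\nu.
\]
This function is convex, bounded below by $-\log2$, and finite at each point mass.
Its first term is lower semicontinuous by (F1), and its second by Fatou's lemma for sums.
Let $\nu$ be a point given by \eqref{ekeland} with $\eta=(1-w)\ep/2$, and put $\pi=w\mu+(1-w)\nu$.

Fix $\theta\in\Theta_0$ and $0<t<1$, and put
\begin{equation}
\nu_t=(1-t)\nu+t\delta_\theta,\qquad\pi_t=w\mu+(1-w)\nu_t. \label{path}
\end{equation}
Then
\begin{equation}
\nu_t-\nu=\frac t{1-t}(\delta_\theta-\nu_t). \label{direction}
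\end{equation}
By convexity, $\Phi(\nu_t)<\infty$.
Both terms of $\Phi$ are bounded below, so each is finite at $\nu_t$.
Thus $\log g$ is integrable under $P_{\nu_t}$, and hence under $P_\nu$ and $P_\theta$.
Also, $p_{\pi_t}$ has a density $f_t$ with respect to $\bar q$ for $P^X_{\pi_t}$-almost every $x$, and $\log f_t$ is $P_{\pi_t}$-integrable with integral $D_{\bar q}(\pi_t)$.

Let $B$ be any of $P_\pi$, $P_\nu$, $P_{\nu_t}$ and $P_\theta$.
Then $B$ is bounded by a multiple of $P_{\pi_t}$.
Therefore $\log f_t$ is $B$-integrable, $K(B,p_{\pi_t})$ is finite by (F2), and
\[
K(B,\bar q)=K(B,p_{\pi_t})+\int\log f_t\,\dd B.
\]
For $B=P_\pi$, this gives
\begin{equation}
D_{\bar q}(\pi)\ge\int\log f_t\,\dd P_\pi. \label{gibbs}
\end{equation}
For $B=P_\theta$ and $B=P_{\nu_t}$, we also have $K(B,q)=K(B,\bar q)-\int\log g\,\dd B<\infty$, so that
\begin{equation}
K(B,p_{\pi_t})-K(B,q)=\int\log\frac g{f_t}\,\dd B. \label{difference}
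\end{equation}
By \eqref{ekeland}, \eqref{gibbs} and \eqref{direction},
\begin{align*}
-2\eta t\le\Phi(\nu_t)-\Phi(\nu)
&\le(1-w)\int\log\frac{f_t}g\,\dd(P_{\nu_t}-P_\nu)\\
&=\frac{(1-w)t}{1-t}\int\log\frac{f_t}g\,\dd(P_\theta-P_{\nu_t}).
\end{align*}
We rearrange this by \eqref{difference} and apply Lemma 2 with $A=P_\mu$ and $B=P_{\nu_t}$:
\[
R(\theta,p_{\pi_t})-R(\theta,q)
\le K(P_{\nu_t},p_{\pi_t})-K(P_{\nu_t},q)+\ep
\le\Gamma(w,D_q(\mu))+\ep.
\]
The prior $\pi$ is dominating and does not depend on $\theta$.
Letting $t\to0$ and using Lemma 3 completes the proof. \qed

\vspace{0.4cm}

The last lemma turns risk bounds into convergence of predictive distributions.
Its midpoint argument follows those used for information projections by Csisz\'ar (1975) and Li (1999).

\head{Lemma 5.}
Let $\Theta_0\subset\Theta$ be nonempty, let $c:\Theta_0\to[0,\infty)$, and put
\[
S_\ep:=\{q\mid R(\theta,q)\le c(\theta)+\ep\mbox{ for all }\theta\in\Theta_0\}.
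\]
If $S_\ep\ne\emptyset$ for every $\ep>0$, then there is $q^*\in S_0$ with the following property.
\begin{itemize}
\item[(S)] If $R(\theta,q_n)\le R(\theta,q^*)+\ep_n$ for all $\theta\in\Theta_0$ and $\ep_n\to0$, then \eqref{conv} holds with $q=q^*$ for all $\theta\in\Theta_0$.
\end{itemize}
Moreover, a predictive distribution with finite risk function has property (S) for $\Theta_0=\Theta$ if and only if it is admissible.

\head{Proof.}
Take $q_0\in S_1$.
For $\theta\in\Theta_0$, we have $P_\theta\ll P^X_\theta\otimes q_0\ll P^X_\lambda\otimes q_0$.
By the Halmos-Savage theorem, there is $\lambda_0\in\mathcal D(\Theta_0)$ with $P_\theta\ll P_{\lambda_0}$ for all $\theta\in\Theta_0$.
We choose its weights so that $\int c\,\dd\lambda_0<\infty$.
By Lemma 1, $D_q(\lambda_0)\le\int c\,\dd\lambda_0+\ep$ for $q\in S_\ep$.
Hence the increasing limit
\[
d:=\lim_{\ep\downarrow0}\ \inf_{q\in S_\ep}D_q(\lambda_0)
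\]
is finite.
Call $\{q_n\}$ a minimizing sequence if $q_n\in S_{\ep_n}$ for some positive $\ep_n\to0$ and $\limsup_nD_{q_n}(\lambda_0)\le d$.
Such sequences exist.

For a minimizing sequence, let $\rho_n$ be the density of the absolutely continuous part of $q_n$ with respect to $p_{\lambda_0}$.
Then $D_{q_n}(\lambda_0)=-\int\log\rho_n\,\dd P_{\lambda_0}$.
By convexity, $(q_n+q_k)/2\in S_{\max(\ep_n,\ep_k)}$.
Therefore, as $n,k\to\infty$,
\[
0\le\int\log\frac{\rho_n+\rho_k}{2\sqrt{\rho_n\rho_k}}\,\dd P_{\lambda_0}
=\frac{D_{q_n}(\lambda_0)+D_{q_k}(\lambda_0)}2-D_{(q_n+q_k)/2}(\lambda_0)\longrightarrow0.
\]
The integrand equals $\log\cosh\{(\log\rho_n-\log\rho_k)/2\}$.
Hence $\log\rho_n$ is a Cauchy sequence in $P_{\lambda_0}$-probability and converges to a finite limit $\log\rho$.
Interlacing two minimizing sequences gives another one, so $\rho$ does not depend on the sequence.

Fatou's lemma along an almost surely convergent subsequence shows that
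$m(x):=\int\rho(x,y)\,p_{\lambda_0}(\dd y|x)$ lies in $(0,1]$ for $P^X_{\lambda_0}$-almost every $x$.
Define $q^*=(\rho/m)\,p_{\lambda_0}$ for these $x$, and $q^*=q_0$ for the others.

Let $B\ll P_{\lambda_0}$ be a probability measure, and let $b$ be the density of its conditional distribution with respect to $p_{\lambda_0}$.
Then $K(B,q_n)=\int\log(b/\rho_n)\,\dd B$.
The integrands converge in $B$-probability, and their negative parts are uniformly integrable because $\int(\rho_n/b)\,\dd B\le1$.
Fatou's lemma gives
\begin{equation}
\liminf_nK(B,q_n)\ge\int\log\frac b\rho\,\dd B=K(B,q^*)+\int\log\frac1m\,\dd B^X. \label{fatou}
\end{equation}
Taking $B=P_\theta$ shows that $q^*\in S_0$, and hence $D_{q^*}(\lambda_0)\ge d$.
Taking $B=P_{\lambda_0}$ then shows that $m=1$ almost surely and $D_{q^*}(\lambda_0)=d$.
By dominated convergence,
\[
\int\|q_n(\cdot;x)-q^*(\cdot;x)\|\,P^X_{\lambda_0}(\dd x)=2\int(\rho-\rho_n)^+\dd P_{\lambda_0}\longrightarrow0.
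\]
Since $P^X_\theta\ll P^X_{\lambda_0}$, every minimizing sequence satisfies the conclusion of (S).
A sequence satisfying the hypothesis of (S), where we may assume $\ep_n>0$, has $q_n\in S_{\ep_n}$.
By Lemma 1 it also has $D_{q_n}(\lambda_0)\le d+\ep_n$.
It is therefore minimizing, and (S) is proved.

Finally, let $\Theta_0=\Theta$.
If $q^*$ has property (S) and $R(\cdot,q')\le R(\cdot,q^*)$, the constant sequence $q_n=q'$ shows that $q'=q^*$ almost surely under every $P^X_\theta$.
Thus $q^*$ is admissible.
Conversely, let $q$ be admissible with finite risk, and construct $q^*$ for $c=R(\cdot,q)$.
Then $R(\cdot,q^*)=R(\cdot,q)$, and the same argument gives $q=q^*$ almost surely.
Hence $q$ has property (S). \qed

\head{Theorem 1.}
Let $q$ be any predictive distribution.
\begin{itemize}
\item[1)] For every prior $\mu$, every $w\in(0,1)$ and every $\ep>0$, there is a discrete prior $\nu$ such that $\pi=w\mu+(1-w)\nu$ is dominating and
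\[
R(\theta,p_\pi)\le R(\theta,q)+\min\left\{\log\frac1{1-w},\ \frac{wD_q(\mu)}{2(1-w)}\right\}+\ep
\qquad\mbox{for all }\theta\in\Theta.
\]
\item[2)] There are discrete dominating priors $\pi_n$ and a predictive distribution $q^*$ such that $p_{\pi_n}\to q^*$ and, for all $\theta\in\Theta$,
\[
R(\theta,q^*)\le R(\theta,q),\qquad R(\theta,p_{\pi_n})\le R(\theta,q)+\frac1n.
\]
If $R(\cdot,q)$ is finite, $q^*$ can be taken to be admissible.
If in addition $q$ is admissible, we can take $q^*=q$.
\end{itemize}

\head{Proof.}
Put $\Theta_0=\{\theta\mid R(\theta,q)<\infty\}$.
If $\Theta_0$ is empty, take $\nu=\pi_n=\lambda$ and $q^*=p_\lambda$.
Suppose from now on that it is not empty.

1) For $0<\alpha<1$ and $w<w'<1$, put
\[
q'=(1-\alpha)q+\alpha p_\lambda,\qquad\mu'=\frac w{w'}\mu+\Bigl(1-\frac w{w'}\Bigr)\lambda.
\]
The prior $\mu'$ is dominating.
By (F3) and convexity,
\begin{align*}
R(\theta,q')&\le R(\theta,q)-\log(1-\alpha),\\
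D_{q'}(\mu')&\le D_q(\mu)-\log(1-\alpha)-\Bigl(1-\frac w{w'}\Bigr)\log\alpha.
\end{align*}
The function $\Gamma$ is continuous on $(0,1)\times[0,\infty]$ and nondecreasing in its second argument.
Choosing first $\alpha$ small and then $w'$ close to $w$, we obtain
\[
-\log(1-\alpha)+\Gamma(w',D_{q'}(\mu'))\le\Gamma(w,D_q(\mu))+\ep/2.
\]
Lemma 4, applied to $\mu'$, $q'$, $w'$ and $\ep/2$, gives a prior
\[
\pi=w'\mu'+(1-w')\nu'=w\mu+(w'-w)\lambda+(1-w')\nu'
\]
of the required form that satisfies the inequality on $\Theta_0$.
Outside $\Theta_0$ the inequality is trivial.

2) Apply Lemma 5 with $c=R(\cdot,q)$ on $\Theta_0$, and let $q^*$ and $\lambda_0$ be as in its proof.
Put $\X_0=\{x\mid(\dd P^X_{\lambda_0}/\dd P^X_\lambda)(x)>0\}$.
Since $P^X_\theta(\X_0)=1$ for $\theta\in\Theta_0$, we may redefine $q^*$ to be $p_\lambda$ outside $\X_0$ without affecting its risk on $\Theta_0$ or property (S).
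We have $R(\cdot,q^*)\le R(\cdot,q)$ on all of $\Theta$.

Lemma 4, with $\mu=\lambda$ and small $w$ and $\ep$, gives priors $\pi_n=w_n\lambda+(1-w_n)\nu_n$ with $\nu_n\in\mathcal D(\Theta_0)$ such that
$R(\theta,p_{\pi_n})\le R(\theta,q^*)+1/n$ on $\Theta_0$.
By (S), $\|p_{\pi_n}(\cdot|x)-q^*(\cdot;x)\|$ tends to $0$ in $P^X_{\lambda_0}$-probability, and hence in $P^X_\lambda$-probability on $\X_0$.
The measure $P^X_{\nu_n}$ vanishes outside $\X_0$, so $p_{\pi_n}=p_\lambda=q^*$ almost surely there.
Thus $p_{\pi_n}\to q^*$.
If $\Theta_0=\Theta$, the statements on admissibility follow from the last part of Lemma 5. \qed

\vspace{0.4cm}

Two finite examples show the limits of part 1).

\head{Example 1.}
Let $\X$ be a single point, let $\Y=\Theta=\{0,\ldots,m\}$, and let $y=\theta$ under $P_\theta$.
Let $q$ be uniform.
Then $R(\theta,q)=\log(m+1)$ and $R(\theta,p_\pi)=-\log\pi(\{\theta\})$.

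Take $\mu=\delta_0$.
Every prior $\pi=w\mu+(1-w)\nu$ gives mass at most $(1-w)/m$ to some $\theta$, and at this point
\[
R(\theta,p_\pi)-R(\theta,q)\ge\log\frac1{1-w}-\log\Bigl(1+\frac1m\Bigr).
\]
Letting $m\to\infty$ shows that the first term of \eqref{Gamma} cannot be reduced for any $w$.

Next take $m=1$, $\mu(\{0\})=1/2+a$ and $w=1-a$, with $a>0$ small.
Every prior $\pi=w\mu+(1-w)\nu$ has $\pi(\{1\})\le(1-a+2a^2)/2$, so
\[
R(1,p_\pi)-R(1,q)\ge-\log(1-a+2a^2)=a+O(a^2).
\]
On the other hand, $D_q(\mu)=2a^2+O(a^4)$, and the second term of \eqref{Gamma} is also $a+O(a^2)$.
Hence its factor $1/2$ cannot be replaced by a smaller constant. \qed

\head{Example 2.}
Let $\X=\Theta=\{0,1,2\}$ and $\Y=\{0,1\}$.
For $\theta=0,1$, let $x$ be uniform on $\{0,1\}$ and $y=\theta$.
For $\theta=2$, let $x$ be uniform on $\{0,2\}$ and $y=0$.
Let $q$ be uniform and $\mu=(\delta_0+\delta_1)/2$.
Then $R(\theta,q)=\log2$ for all $\theta$, and $D_q(\mu)=0$.

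Every $q'$ satisfies $R(0,q')+R(1,q')\ge2\log2$, with equality only if $q'(\cdot;0)$ and $q'(\cdot;1)$ are both uniform.
For $q'=p_\pi$ with $\pi$ dominating, this requires
$\pi(\{0\})+\pi(\{2\})=\pi(\{1\})=\pi(\{0\})$.
But a dominating prior has $\pi(\{2\})>0$.
Thus part 1) is false with $\ep=0$. \qed

\section{\normalsize Latent information priors and nearly minimax prediction}

We now apply Theorem 1 to minimax predictive distributions, that is, those whose maximum risk equals
\[
V:=\inf_q\sup_{\theta\in\Theta}R(\theta,q).
\]
A latent information prior need not exist when $\Theta$ is not compact (Example 3).
Part 3) below is therefore stated for arbitrary sequences of priors along which $I$ approaches $C$.

\head{Theorem 2.}
\begin{itemize}
\item[1)] We have $V=C$, and $C$ is already the supremum of $I$ over finitely supported priors.
If $C<\infty$, an admissible minimax predictive distribution exists.
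\end{itemize}
In the remaining parts, suppose that $C<\infty$.
\begin{itemize}
\item[2)] For every prior $\mu$, every $w\in(0,1)$ and every $\ep>0$, there is a discrete prior $\nu$ such that $\pi=w\mu+(1-w)\nu$ is dominating and
\[
\sup_{\theta\in\Theta}R(\theta,p_\pi)\le C+\min\left\{\log\frac1{1-w},\ \frac{w\{C-I(\mu)\}}{2(1-w)}\right\}+\ep.
\]
\item[3)] Let $q^*$ be any admissible minimax predictive distribution, and let $\mu_n$ be any priors with $I(\mu_n)\to C$.
Then there are dominating priors $\pi_n$ such that
\[
\|\pi_n-\mu_n\|\to0,\qquad I(\pi_n)\to C,\qquad p_{\pi_n}\to q^*,\qquad\sup_{\theta\in\Theta}R(\theta,p_{\pi_n})\to C.
\]
If the $\mu_n$ are discrete, so are the $\pi_n$.
In particular, for every latent information prior $\hat\pi$, the $\pi_n$ can be chosen to converge to $\hat\pi$ in total variation.
\item[4)] If $\hat\pi$ is a latent information prior, every minimax predictive distribution equals $p_{\hat\pi}$ for $P^X_{\hat\pi}$-almost every $x$.
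If $\hat\pi$ is also dominating, $p_{\hat\pi}$ is the unique minimax predictive distribution up to null sets.
\end{itemize}

\head{Proof.}
1) Let $C_0$ be the supremum of $I$ over finitely supported priors.
Lemma 1 gives $C_0\le C\le V$.
We assume $C_0<\infty$ and prove $V\le C_0$.

Let $\pi=\sum_ja_j\delta_{\theta_j}$ with all $a_j>0$, and let $\pi_n$ be the normalized sum of the first $n$ terms.
Then $C_0\ge I(\pi_n)\ge\sum_{j\le n}a_jR(\theta_j,p_{\pi_n})$.
Lemma 3 and Fatou's lemma give $I(\pi)\le C_0$.
Thus $0\le I\le C_0$ on $\mathcal D(\Theta)$.

Next we show that $I$ is continuous on $\mathcal D(\Theta)$.
Let $\pi=(1-a)\sigma+a\tau$ with $\sigma,\tau\in\mathcal D(\Theta)$ and $0<a<1$.
By Lemma 1,
\[
I(\pi)=(1-a)I(\sigma)+aI(\tau)+\bigl\{(1-a)D_{p_\pi}(\sigma)+aD_{p_\pi}(\tau)\bigr\}.
\]
By (F2), the expression in braces lies between $0$ and $h(a):=-a\log a-(1-a)\log(1-a)$.
Two probability vectors at $\ell^1$ distance $2a$ can be written as $(1-a)\sigma+a\tau$ and $(1-a)\sigma+a\tau'$.
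Their values of $I$ therefore differ by at most $aC_0+h(a)$, which tends to $0$ with $a$.

Fix $w\in(0,1)$ and $\eta>0$, and apply \eqref{ekeland} to $\Phi(\nu)=-I(w\lambda+(1-w)\nu)$ on $\mathcal D(\Theta)$.
Let $\nu$ be the resulting point and $\pi=w\lambda+(1-w)\nu$.
For $\theta\in\Theta$ and $0<t<1$, define $\nu_t$ and $\pi_t$ by \eqref{path} with $\mu=\lambda$.
Since $r(\pi_t,p_{\pi_t})=I(\pi_t)\le C_0$, the quantities $r(\lambda,p_{\pi_t})$, $r(\nu,p_{\pi_t})$ and $R(\theta,p_{\pi_t})$ are finite.
By Lemma 1 and \eqref{direction},
\begin{align*}
2\eta t\ge I(\pi_t)-I(\pi)&\ge r(\pi_t,p_{\pi_t})-r(\pi,p_{\pi_t})\\
&=\frac{(1-w)t}{1-t}\bigl\{R(\theta,p_{\pi_t})-r(\nu_t,p_{\pi_t})\bigr\}.
\end{align*}
Also $(1-w)\,r(\nu_t,p_{\pi_t})\le I(\pi_t)\le C_0$.
Hence $R(\theta,p_{\pi_t})\le(C_0+2\eta)/(1-w)$.
By Lemma 3, the same bound holds for $R(\theta,p_\pi)$ at every $\theta$.
Since $w$ and $\eta$ can be arbitrarily small, $V\le C_0$.

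If $C<\infty$, Lemma 5 with $\Theta_0=\Theta$ and $c\equiv C$ gives an admissible minimax predictive distribution.

\vspace{0.3cm}
2) Let $q^*$ be minimax.
By Lemma 1 and part 1),
\begin{equation}
D_{q^*}(\mu)=r(\mu,q^*)-I(\mu)\le C-I(\mu). \label{deficit}
\end{equation}
Apply part 1) of Theorem 1 to $q^*$.

\vspace{0.3cm}
3) Put $\Delta_n=C-I(\mu_n)$, and choose $s_n\in(0,1)$ with $s_n\to0$ and $\Delta_n/s_n\to0$.
By \eqref{deficit} and part 1) of Theorem 1, there are dominating priors $\pi_n=(1-s_n)\mu_n+s_n\nu_n$, with $\nu_n$ discrete, such that
\begin{equation}
R(\theta,p_{\pi_n})\le R(\theta,q^*)+\frac{\Delta_n}{2s_n}+\frac1n\qquad\mbox{for all }\theta\in\Theta. \label{final}
\end{equation}
We have $\|\pi_n-\mu_n\|\le2s_n$.
Concavity gives $C\ge I(\pi_n)\ge(1-s_n)I(\mu_n)$.
The maximum risk of $p_{\pi_n}$ is at least $V=C$, so it tends to $C$ by \eqref{final}.
Finally, $q^*$ has property (S) by Lemma 5, and \eqref{final} gives $p_{\pi_n}\to q^*$.
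For the last assertion, take $\mu_n=\hat\pi$.

\vspace{0.3cm}
4) By \eqref{deficit}, every minimax $q^*$ has $D_{q^*}(\hat\pi)=0$, which is the first assertion.
If $\hat\pi$ is dominating, the exceptional set is null for every $\theta$.
A minimax $q^*$ exists by part 1), and the second assertion follows. \qed

\vspace{0.4cm}

In Example 1 we have $C=\log(m+1)$ and $D_q(\mu)=C-I(\mu)$.
That example therefore shows that the two constants in part 2) are sharp as well.

Compactness plays a role only in the existence of a latent information prior.

\head{Corollary 1.}
Let $\Theta$ be a compact metric space with its Borel $\sigma$-field.
Suppose that $P_\theta(F)$ is continuous in $\theta$ for each measurable $F$, and that some $q_0$ has a finite continuous risk function.
Then Assumption 1 holds, $C<\infty$, and a latent information prior exists.
Parts 3) and 4) of Theorem 2 apply to every such prior.

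\head{Proof.}
By continuity, a set that is null for all $\theta$ in a countable dense subset is null for every $\theta$.
This gives Assumption 1.
Also $C\le\max_\theta R(\theta,q_0)<\infty$.

For bounded measurable $f$, the function $\theta\mapsto\int f\,\dd P_\theta$ is continuous, since $f$ is a uniform limit of simple functions.
By (F1), $D_{q_0}$ is thus a supremum of weakly continuous functions of the prior.
Hence $I=r(\cdot,q_0)-D_{q_0}$ is upper semicontinuous on the weakly compact set of priors, and it attains its maximum. \qed

\vspace{0.4cm}

A compact submodel of a multinomial model satisfies these conditions with $q_0$ uniform.
In that case \eqref{conv} is pointwise convergence at every $x$ that has positive probability for some $\theta$.
Thus Theorem 2 of Komaki (2011) is a special case of Corollary 1.
Even there the conclusion is stronger: the latent information prior and the admissible minimax limit can both be prescribed, and the priors converge in total variation.

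\section{\normalsize Examples and discussions}

The next example shows that the perturbation in Theorem 2 is needed in the simplest noncompact model.

\head{Example 3.}
Let $x$ and $y$ be independent $\mathrm N(\theta,1)$ variables with $\theta\in\mathbb R$.
The predictive distribution $\mathrm N(x,2)$ has constant risk $(\log2)/2$ and is minimax (Liang and Barron, 2004).
Every prior is dominating.

Suppose that a latent information prior $\hat\pi$ exists, and let $m$ be the density of $P^X_{\hat\pi}$.
By part 4) of Theorem 2, $p_{\hat\pi}=\mathrm N(x,2)$.
The mean of $p_{\hat\pi}$ is $x+m'(x)/m(x)$, so the probability density $m$ would be constant.
Hence there is no latent information prior.

By part 1), there are finitely supported priors $\mu_n$ with $I(\mu_n)\to C$.
Each $p_{\mu_n}$ has infinite maximum risk.
Indeed, its density is at most the maximum of finitely many fixed normal densities, so its risk diverges as $|\theta|\to\infty$.
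By part 3), moving a vanishing fraction of the mass of $\mu_n$ brings the maximum risk down to $(\log2)/2+o(1)$. \qed

\vspace{0.4cm}

Theorems 1 and 2 apply equally to nonparametric problems.
Let $x$ consist of $N$ observations and $y$ of $M$ further observations from a density in an arbitrary class of densities with respect to a $\sigma$-finite measure.
For each $(N,M)$, any method of prediction is matched within $\ep$, uniformly over the class, by the Bayesian predictive distribution of a discrete prior.
In particular, restricting attention to proper Bayesian predictive distributions does not change the minimax value at any sample size.
The prior depends on $(N,M)$, as latent information priors do.

Assumption 1 is necessary if a prior is to determine the risk function of its predictive distribution.
Suppose that it fails and that $\Y$ contains two points $y_0\ne y_1$.
For every prior $\pi$, there are $\theta$ and $F\subset\X$ with $P^X_\pi(F)=0<P^X_\theta(F)$.
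Redefining $p_\pi$ on $F$ as the point mass at $y_0$, or at $y_1$, gives two versions of $p_\pi$, and at least one of them has infinite risk at $\theta$.
Without Assumption 1, even the equality $V=C$ can fail.

\head{Example 4.}
Let $\X=\Theta=[0,1]$ and $\Y=\{0,1\}$, and let $T\subset[0,1]$ be an analytic set that is not Borel.
Give $\Theta$ the $\sigma$-field generated by $T$ and the Borel sets.
Under $P_\theta$, let $x=\theta$ and $y=1_T(\theta)$.

Analytic sets are universally measurable.
Hence, for any prior $\pi$, there are Borel sets $T_1\subset T\subset T_2$ with $\pi(T_2\setminus T_1)=0$.
Predicting $y=1_{T_1}(x)$ has Bayes risk $0$, so $C=0$.
If some $q$ had maximum risk less than $\log2$, then $T=\{x\mid q(\{1\};x)>1/2\}$ would be Borel.
The uniform predictive distribution has risk $\log2$, so $V=\log2$. \qed

\vspace{0.4cm}

Two questions are not settled here.
Example 1 shows that each term of $\Gamma$ is sharp in a limit, but we do not claim that $\Gamma(w,D)$ is the best bound for every fixed pair $(w,D)$.
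Also, Ekeland's principle gives the correcting prior $\nu$ only implicitly, and its explicit form has to be found model by model.

\vspace{0.5cm}
\begin{center}
References
\end{center}

{\small

\refset
Aitchison, J.~(1975). Goodness of prediction fit. {\it Biometrika}, {\bf 62}, 547--554.

\refset
Bishop, E.~and Phelps, R.~R.~(1963). The support functionals of a convex set. {\it Proceedings of Symposia in Pure Mathematics}, {\bf 7}, 27--35.

\refset
Bondaschi, M.~and Gastpar, M.~(2025). The conditional regret-capacity theorem for batch universal prediction. arXiv:2508.10282.

\refset
Bondaschi, M.~and Gastpar, M.~(2026). Batch universal prediction via conditional additive smoothing. arXiv:2610.41859.

\refset
Brown, L.~D., George, E.~I.~and Xu, X.~(2008). Admissible predictive density estimation. {\it Annals of Statistics}, {\bf 36}, 1156--1170.

\refset
Csisz\'ar, I.~(1975). $I$-divergence geometry of probability distributions and minimization problems. {\it Annals of Probability}, {\bf 3}, 146--158.

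\refset
Davisson, L.~and Leon-Garcia, A.~(1980). A source matching approach to finding minimax codes. {\it IEEE Transactions on Information Theory}, {\bf 26}, 166--174.

\refset
Dupuis, P.~and Ellis, R.~S.~(1997). {\it A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, New York.

\refset
Ekeland, I.~(1974). On the variational principle. {\it Journal of Mathematical Analysis and Applications}, {\bf 47}, 324--353.

\refset
Fogel, Y.~and Feder, M.~(2018). Universal batch learning with log-loss. In {\it 2018 IEEE International Symposium on Information Theory}.

\refset
Gallager, R.~(1979). Source coding with side information and universal coding. Technical Report LIDS-P-937, M.I.T.

\refset
Gr\"unwald, P.~D.~and Dawid, A.~P.~(2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. {\it Annals of Statistics}, {\bf 32}, 1367--1433.

\refset
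Halmos, P.~R.~and Savage, L.~J.~(1949). Application of the Radon-Nikodym theorem to the theory of sufficient statistics. {\it Annals of Mathematical Statistics}, {\bf 20}, 225--241.

\refset
Haussler, D.~(1997). A general minimax result for relative entropy. {\it IEEE Transactions on Information Theory}, {\bf 43}, 1276--1280.

\refset
Hodges, J.~L.~and Lehmann, E.~L.~(1952). The use of previous experience in reaching statistical decisions. {\it Annals of Mathematical Statistics}, {\bf 23}, 396--407.

\refset
Kojima, M.~and Komaki, F.~(2016). Relations between the conditional normalized maximum likelihood distributions and the latent information priors. {\it IEEE Transactions on Information Theory}, {\bf 62}, 539--553.

\refset
Komaki, F.~(2011). Bayesian predictive densities based on latent information priors. {\it Journal of Statistical Planning and Inference}, {\bf 141}, 3705--3715. Theorem numbers refer to arXiv:1009.5072.

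\refset
Le Cam, L.~(1955). An extension of Wald's theory of statistical decision functions. {\it Annals of Mathematical Statistics}, {\bf 26}, 69--81.

\refset
Li, J.~Q.~(1999). {\it Estimation of Mixture Models}. Ph.D.~thesis, Yale University.

\refset
Liang, F.~and Barron, A.~(2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. {\it IEEE Transactions on Information Theory}, {\bf 50}, 2708--2726.

\refset
Ryabko, D.~(2017). Universality of Bayesian mixture predictors. In {\it Algorithmic Learning Theory 2017}. arXiv:1610.08249.

\refset
Tops\o e, F.~(1979). Information theoretical optimization techniques. {\it Kybernetika}, {\bf 15}, 8--27.

}

\end{document}
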